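# For delay systems that are globally asymptotically stable for all delays, uniform global attractivity can hold on any $F_{\sigma\delta}$ set of delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a locally Lipschitz system with finitely many discrete delays that is globally asymptotically stable for all values of these delays. By known results, its stability is uniform either for all delays or for none. We show that uniform global attractivity behaves very differently. The delays for which it holds form an $F_{\sigma\delta}$ set, and every $F_{\sigma\delta}$ set occurs, even for polynomial systems. For instance, one explicit polynomial system of this kind is uniformly globally attractive exactly when the ratio of its two delays is irrational, and another exactly when this ratio is badly approximable.

## I. Introduction

The delays of a time-delay system (TDS) are seldom known exactly, so stability results that hold for all their values are especially useful. It is then natural to ask whether the accompanying guarantees on the speed of convergence are also insensitive to the delays.

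Three global notions must be distinguished: global asymptotic stability (GAS), GAS with uniform global attractivity (UGA), and uniform global asymptotic stability (UGAS). Karafyllis, Pepe, Chaillet and Wang [3] proved that UGAS amounts to GAS with bounded reachability sets (BRS). Mancilla-Aguilar and Haimovich [2] found a TDS that is GAS and UGA, but not UGAS. Chaillet, Wirth, Mironchenko and Brivadis [1] then modified it into a TDS that is GAS but not UGA. These gaps close on some other state spaces [3], [4]. Here we keep the usual space of continuous histories.

The example of [2] works for any delay, whereas that of [1] is tuned to the delays $1$ and $2$. This suggests a question which, to our knowledge, has not been considered. *If a system is GAS for all delays, for which delays is it UGA?*

The available evidence points to a simple answer. BRS does not depend on the values of the delays [2, Theorem 9], so such a system is UGAS for all delays or for none. Moreover, for cascades with the structure used in [1] and [2], shortening the delays preserves UGA.

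In this paper, we determine exactly which sets of delays occur: they are the countable intersections of countable unions of closed sets. For each number of delays, all of them arise from a single polynomial system by varying one real parameter. Thus UGA may hold precisely when the delay is rational, or irrational, or a normal number. For one delay, three state variables suffice if the right-hand side is only required to be smooth.

Sensitivity to rational relations between delays is classical for linear difference and neutral equations [6]. Our systems, in contrast, are retarded, and their linearization is exponentially stable and contains no delay.

Section II fixes the terminology, Section III states the results and explains the construction, and Section IV contains the proofs.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for the supremum norm of a history. We let $\mathbb N:=\{1,2,\dots\}$ and identify $\mathbb C$ with $\mathbb R^2$, so that "polynomial" means polynomial in the real and imaginary parts. Given $p\in\mathbb N$, let
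$$\mathcal D_p:=\{\Theta=(\theta_1,\dots,\theta_p):0<\theta_1<\dots<\theta_p\},\qquad \theta:=\theta_p .$$
A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets. Equivalently, $S\subset\mathbb R^p$ is $F_{\sigma\delta}$ if
$$\mathbb R^p\setminus S=\bigcup_{j\in\mathbb N}\bigcap_{\ell\in\mathbb N}U_{j,\ell}\tag{1}$$
for some open sets $\mathbb R^p=U_{j,1}\supset U_{j,2}\supset\cdots$. A real number $\rho$ is *badly approximable* if $\inf_{n\in\mathbb N}n\operatorname{dist}(n\rho,\mathbb Z)>0$.

### B. Definitions

We consider systems
$$\dot X(t)=f\big(X(t),X(t-\theta_1),\dots,X(t-\theta_p)\big),\tag{2}$$
where $f$ is locally Lipschitz, vanishes at zero and does not depend on $\Theta\in\mathcal D_p$. Initial states $X_0$ belong to $C([-\theta,0],\mathbb R^n)$.

**Definition 1 (FC, BRS).** System (2) is *forward complete (FC)* if all its solutions exist on $[0,\infty)$. It is *BRS* if, in addition, solutions issued from any bounded set are uniformly bounded on each bounded time interval.

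**Definition 2 (GAS, UGAS, LES).** An FC system is *GAS* if its origin is Lyapunov stable and all its solutions tend to zero. It is *UGAS* if $|X(t)|\le\beta(\|X_0\|,t)$ for some $\beta\in\mathcal{KL}$. It is *locally exponentially stable (LES)* if there are $C,\delta>0$ such that $|X(t)|\le C\|X_0\|e^{-\delta t}$ whenever $\|X_0\|\le\delta$.

**Definition 3 (UGA, WUGA).** An FC system is *UGA* if, for all $\varepsilon,\Delta>0$, there is a $T$ such that $\|X_0\|\le\Delta$ implies $|X(t)|\le\varepsilon$ for all $t\ge T$. It is *weakly UGA (WUGA)* if the same holds with "for some $t\in[0,T]$" in place of "for all $t\geq T$".

The object of this paper is the set
$$\mathcal S(f):=\{\Theta\in\mathcal D_p:\text{ system (2) is UGA}\}.$$

We will use two standard consequences of Gronwall's lemma.

**(C1)** Let (2) be FC for all $\Theta$. For a fixed continuous history on $(-\infty,0]$ and a fixed $t\ge0$, the value $X(t)$ depends continuously on $\Theta$.

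**(C2)** Suppose that a system like (2), with an additional input on which it depends in a locally Lipschitz way, has a solution on $[0,T]$ for a bounded input $v$. Let $v_k$ be uniformly bounded inputs tending to $v$ in $L^1$. Then the corresponding solutions with the same history exist on $[0,T]$ for large $k$ and converge uniformly to that solution.

## III. The attainable sets of delays

### A. Main statements

We first record the constraints.

**Proposition 1 (Constraints).** *Assume that (2) is GAS for every $\Theta\in\mathcal D_p$.*

1. *It is UGAS either for every $\Theta\in\mathcal D_p$ or for none.*
2. *The set $\mathcal S(f)$ is $F_{\sigma\delta}$.*
3. *Suppose that (2) has the form used in [1] and [2], namely*
$$\dot x=g\big(x,z_1(t-\theta_1),\dots,z_p(t-\theta_p)\big),\qquad \dot z_i=-z_i .$$
*If $\Theta'\in\mathcal S(f)$, then $\mathcal S(f)$ contains every $\Theta\in\mathcal D_p$ with $\theta_i\le\theta_i'$ for all $i$.*

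Our main result is the converse of Item 2.

**Theorem 1 (Every $F_{\sigma\delta}$ set occurs).** *For each $p\in\mathbb N$, there is a right-hand side $f_\lambda$ with $8p+80$ state variables, polynomial in its arguments and in a real parameter $\lambda$, such that:*

1. *system (2) is GAS and LES for all $\lambda\in\mathbb R$ and all $\Theta\in\mathcal D_p$;*
2. *for every $F_{\sigma\delta}$ set $S\subset\mathcal D_p$, there is a $\lambda\in(0,1)$ with $\mathcal S(f_\lambda)=S$. For this $\lambda$ and $\Theta\in\mathcal D_p\setminus S$, the system is not even WUGA.*

For one delay, Item 3 of Proposition 1 makes $\mathcal S(f)$ an interval. This restriction disappears once the driving variable is read at two different times, already in the dimension of the example of [2].

**Theorem 2 (Three variables).** *For every $F_{\sigma\delta}$ set $S\subset(0,\infty)$, there is a $C^\infty$ map $g:\mathbb R^4\to\mathbb R^2$ such that the system*
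$$\dot\xi(t)=g\big(\xi(t),z(t),z(t-\theta)\big),\qquad \dot z(t)=-z(t)$$
*is GAS and LES for every $\theta>0$, and is UGA if and only if $\theta\in S$.*

Theorem 1 rests on the following construction. Let $k,m\ge0$, $N:=k+m$ and $c=(a,b)\in\mathbb R^k\times\mathbb R^m$. Let $Q(c,\vartheta,\zeta)$ be any vector-valued polynomial on $\mathbb R^N\times\mathbb R^p\times\mathbb C^{N\times p}$, of degree at most $D\in\mathbb N$ in $c$. Define
$$Q_\Theta(c):=Q\big(c,\Theta,(e^{\mathrm ic_j\theta_i})_{j,i}\big),\qquad \gamma_\Theta(R):=\inf_{|a|\le R,\ b\in\mathbb R^m}|Q_\Theta(a,b)| .$$
We also let
$$A(u):=-I+Z(u),\qquad Z(u):=4u\begin{pmatrix}u&-1\\u^2&-u\end{pmatrix}.$$
Since $Z(u)^2=0$, the matrix $A(u)$ is Hurwitz for every $u\in\mathbb R$.

Our system has the variables $z=(z_1,z_2,z_3)\in\mathbb R\times\mathbb R\times\mathbb R^m$, $x\in\mathbb R^2$, $c\in\mathbb R^N$, $w\in\mathbb C^N$ and $r,s,h,\tau,y\in\mathbb R$. With $u(t):=z_1(t-\theta)$ and $\kappa:=(1-u^2)^2$, it reads
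$$\dot z=-z,\qquad \dot r=-\kappa r,\tag{3a}$$
$$\dot x=(1+|x|^2)A(u)x,\tag{3b}$$
$$\dot s=\kappa\big[1-s+h^4s^2(1-y^2-s)\big],\tag{3c}$$
$$\dot h=-s^2(1+h^2)h+|x|^2z_2(t-\theta),\tag{3d}$$
$$\dot a=-s^2a,\qquad \dot b=-s^2(1+|b|^2)b+|x|^2z_3(t-\theta),\tag{3e}$$
$$\dot w_j=(\mathrm ic_j-s^2)w_j,\qquad \dot\tau=-s^2\tau+1-s,\tag{3f}$$
$$\dot y=-\big[s^2+(1-r(t-\theta))^2\sigma\big]y .\tag{3g}$$
Here
$$\sigma:=|Q(c,\vartheta,\zeta)|^2+(1+|c|^2)^D\Big[|\dot c|^2+(\dot\tau-1)^2+\sum_{j=1}^N(1-|w_j|^2)^2\Big],$$
where $\dot c$ and $\dot\tau$ abbreviate the right-hand sides in (3e) and (3f), and
$$\vartheta_i(t):=\tau(t)-\tau(t-\theta_i),\qquad \zeta_{ji}(t):=w_j(t)\,\overline{w_j(t-\theta_i)} .$$
We use $q:=1-s$ as a state coordinate in place of $s$. Then (3) is a polynomial system of the form (2), with $3k+4m+9$ state variables and an equilibrium at the origin.

**Proposition 2 (UGA criterion).** *For every $Q$ and every $\Theta\in\mathcal D_p$, system (3)*

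1. *is FC,*
2. *is LES,*
3. *is GAS,*
4. *is UGA if $\gamma_\Theta(R)>0$ for all $R>0$,*
5. *is not WUGA, hence not UGA, if $\gamma_\Theta(R)=0$ for some $R>0$.*

Simple choices of $Q$ already give arithmetic conditions.

**Corollary 1 (Two examples).** *Let $p=2$.*

1. *For $k=2$, $m=0$ and $Q_\Theta=(e^{\mathrm ia_1\theta_1}-1,\ e^{\mathrm ia_1\theta_2}-1,\ a_1a_2-1)$, system (3) is UGA if and only if $\theta_1/\theta_2$ is irrational.*
2. *For $k=m=1$ and $Q_\Theta=\big(b(e^{\mathrm ib\theta_1}-1),\ b(e^{\mathrm ib\theta_2}-1),\ ab-1\big)$, system (3) is UGA if and only if $\theta_1/\theta_2$ is badly approximable.*

In both cases, $\mathcal S(f)$ and its complement are dense in $\mathcal D_2$.

### B. Rationale behind the construction

Equation (3b) is a polynomial variant of the switching mechanism of [5, Example 3.5] and [2]. It turns bounded histories of $z_1$ into arbitrarily large transients on $[0,\theta]$. The idea of converting such a transient into slow convergence comes from [1]. Here the transient loads arbitrary values into $b$ and $h$, while $a$ remains limited by the size of the initial state. This accounts for the different roles of $a$ and $b$ in $\gamma_\Theta(R)$.

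While $h$ is large and $y^2\ge2$, the switch $s$ stays close to zero. Then $c$ is almost frozen, $\tau$ is a clock, and $w_j$ rotates at frequency $c_j$. By comparing present and delayed values, the system evaluates $\sigma\approx|Q_\Theta(c)|^2$. The variable $r$ suspends this test until the loading phase has left the memory.

Finally, $y$ is a timer that runs at a rate close to $\sigma$. When it expires, $s$ is released and the whole state converges. The wait lasts about $|Q_\Theta(c)|^{-2}$, which explains the criterion. A slow leak makes every individual wait finite, so GAS is never lost.

For Theorem 1, we store the description (1) of $S$ in the continued fraction of $\lambda$. Keeping countably many data in one real coefficient is a familiar device in analog computation [8]. We also adapt Richardson's method [7] of forcing real unknowns to be nearly integers by trigonometric terms with polynomial weights.

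The loading phase relies on the following fact.

**Lemma 1 (Transients of prescribed energy).** *Given $\theta>0$, there is a $\Delta_0>0$ with the following property. For every $J>0$, there are a piecewise constant $u:[0,\theta]\to\{-1,1\}$ and a solution of (3b) on $[0,\theta]$ such that*
$$|x(0)|\le\Delta_0,\qquad \int_0^\theta|x(t)|^2dt=J .$$

## IV. Proofs

### A. Proof of Lemma 1

Let $U(v):=(-1)^{\lfloor v\rfloor}$. The $2$-periodic linear system $\xi'(v)=A(U(v))\xi(v)$ has monodromy matrix
$$e^{-2}\big(I+Z(-1)\big)\big(I+Z(1)\big).$$
The product of the last two factors has determinant $1$ and trace $66$, so it has a real eigenvalue larger than $65>e^2$. The solution $\xi$ issued from a corresponding unit eigenvector grows exponentially. Hence $\Lambda:=\int_0^\infty|\xi(v)|^{-2}dv$ is finite.

For $\alpha>0$, let
$$t(v):=\int_0^v\frac{dv'}{1+\alpha^2|\xi(v')|^2}.$$
The value $t(J+\theta)$ is continuous in $\alpha$, tends to $J+\theta$ as $\alpha\to0$, and is at most $\Lambda/\alpha^2$. So $t(J+\theta)=\theta$ for some $\alpha\le\Delta_0:=\sqrt{\Lambda/\theta}$. The functions defined by $x(t(v)):=\alpha\xi(v)$ and $u(t(v)):=U(v)$ solve (3b), and $\int_0^\theta(1+|x|^2)dt=J+\theta$. ∎

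Sections IV-B to IV-F establish the five items of Proposition 2 for fixed $Q$ and $\Theta$.

### B. Proof of 1): forward completeness

The signal $u$ is continuous on $[0,\infty)$, and (3b) involves only $x$ and $u$. We argue as in [2]. If $x$ escaped at a finite time $T$, we could choose $P=P^\top>0$ with $A(u(T))^\top P+PA(u(T))=-I$. By continuity of $u$, the function $x^\top Px$ would be nonincreasing just before $T$, a contradiction.

The quantities $|r|$, $|a|$, $|w_j|$ and $|y|$ are nonincreasing. Since $\dot s\le0$ for $s\ge1$ and $\dot s\ge0$ for $s\le-y(0)^2$, we have
$$\min\{s(0),-y(0)^2\}\le s(t)\le\max\{s(0),1\}.\tag{4}$$
Finally, $|h|$ and $|b|$ grow at a rate at most $|x|^2|z(t-\theta)|$, and $|\tau|$ at a rate at most $|1-s|$. So no component escapes in finite time.

### C. Proof of 2): local exponential stability

The linearization at the origin consists of $\dot\tau=-\tau+q$, of $\dot y=-(1+\sigma_0)y$ with a constant $\sigma_0\ge0$, and of $\dot v=-v$ for every other coordinate $v$. It is delay-free and Hurwitz. LES follows from the principle of linearized stability [6].

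### D. Proof of 3): global asymptotic stability

Let $\|X_0\|\le\Delta$. We call a bound *uniform* if it depends on $X_0$ only through $\Delta$.

We have $|z(t-\theta)|\le\Delta e^{\theta-t}$ and $|Z(u)|=4|u|(1+u^2)$. After a uniform time, $|u|\le1/10$, so that $|Z(u)|\le1/2$, $\kappa\in[1/2,1]$ and
$$\frac{d}{dt}|x|^2\le-(1+|x|^2)|x|^2 .$$
One time unit later, $|x|\le1$. Thus $z$, $x$ and $r$ tend to zero uniformly, and there is a uniform $t_1\ge\theta$ such that
$$\kappa\in[\tfrac12,1],\quad |x|\le1,\quad |z(t-\theta)|\le1,\quad |r(t-\theta)|\le\tfrac12\qquad\forall t\ge t_1.\tag{5}$$

**Claim.** *For each $t_2\ge t_1$, the solutions with $\|X_0\|\le\Delta$ and $|y(t_2)|\le1/2$ tend to zero uniformly.*

Indeed, for $t\ge t_2$, equation (3c) gives $\dot s\ge1/4$ whenever $s\le1/2$. By (4), $s\ge1/2$ from a uniform time onwards. From then on, $a$, $w$ and $y$ decay exponentially, and both $v=|h|$ and $v=|b|$ satisfy, almost everywhere,
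$$\dot v\le-\tfrac14(v+v^3)+|x|^2|z(t-\theta)| .$$
The forcing term is at most $1$, so the cubic term brings $v$ below an absolute constant within one time unit. The forcing term also vanishes uniformly, hence so do $h$ and $b$. Next,
$$\dot q=-\kappa q-\kappa h^4s^2(1-y^2-s)$$
shows that $q\to0$ uniformly. Finally, $|\tau|$ grows at most at a uniform rate by (4), and $\dot\tau=-s^2\tau+q$ gives $\tau\to0$ uniformly. This proves the Claim.

It remains to show that $y\to0$ along each solution. Otherwise, (3g) gives $\int_0^\infty s^2dt<\infty$. The forcing term in (3d) is integrable, so $h$ is bounded, and hence so is $\dot s$. Barbalat's lemma yields $s\to0$. But then (3c) gives $\dot s\to1$, which is impossible. By the Claim, every solution tends to zero, and Item 2 provides stability.

### E. Proof of 4): uniform global attractivity

Let $\|X_0\|\le\Delta$. Take $t_0\ge t_1$, let $\mathcal I:=[t_0,t_0+\theta+3]$, and define $\varepsilon\ge0$ by $\varepsilon^2:=\int_{\mathcal I}\sigma\,dt$. We show that $\varepsilon\ge\varepsilon_0$ for a uniform $\varepsilon_0>0$ independent of $t_0$. Below, $C$ denotes positive constants that depend only on $Q$ and $\Theta$.

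We may assume that $\varepsilon^2(\theta+3)\le1$. The Cauchy–Schwarz inequality then gives $\int_{\mathcal I}|\dot c|\,dt\le1$. Let
$$L:=\min_{\mathcal I}(1+|c|^2)^{1/2},\qquad \delta:=\varepsilon L^{-D}\le1.$$
Then $(1+|c|^2)^{1/2}\le2L$ on $\mathcal I$, and the definition of $\sigma$ gives
$$\int_{\mathcal I}\Big[|\dot c|^2+(\dot\tau-1)^2+\sum_j(1-|w_j|^2)^2\Big]dt\le\delta^2 .\tag{6}$$

The first and the last unit subintervals of $\mathcal I$ therefore each contain a time at which $\big|1-|w_j|^2\big|\le\delta$ for all $j$. Since $|w_j|$ is monotone, this inequality holds throughout $[t_0+1,t_0+\theta+2]$.

Choose $t\in[t_0+\theta+1,t_0+\theta+2]$ with $\sigma(t)\le\varepsilon^2$. By (3f),
$$\zeta_{ji}(t)=|w_j(t)|\,|w_j(t-\theta_i)|\exp\Big(\mathrm i\int_{t-\theta_i}^tc_j\Big).$$
By (6), the integrals of $|\dot c|$ and $|\dot\tau-1|$ over $\mathcal I$ are at most $C\delta$. Consequently,
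$$|\vartheta_i(t)-\theta_i|+\big|\zeta_{ji}(t)-e^{\mathrm ic_j(t)\theta_i}\big|\le C\delta .$$
The arguments $(\vartheta,\zeta)$ thus lie in a bounded set depending only on $Q$ and $\Theta$. On this set, $Q(c(t),\cdot,\cdot)$ has Lipschitz constant at most $CL^D$. As $|a(t)|\le\Delta$, we obtain
$$\gamma_\Theta(\Delta)\le|Q_\Theta(c(t))|\le\sqrt{\sigma(t)}+CL^D\delta\le C\varepsilon .$$
This is the required lower bound on $\varepsilon$.

By (3g) and (5), $|y|$ is multiplied by at most $e^{-\varepsilon_0^2/4}$ over each such interval $\mathcal I$. So $|y(t_2)|\le1/2$ at a uniform time $t_2$, and the Claim gives UGA.

### F. Proof of 5): no weak uniform global attractivity

Assume that $\gamma_\Theta(R)=0$, and fix any $T>2\theta$. Choose $c^*=(a^*,b^*)$ with
$$|a^*|\le R,\qquad |Q_\Theta(c^*)|^2\le\frac1{10T}.$$
Let $H\ge1$ be a large number, and apply Lemma 1 with $J:=H+|b^*|$.

The variable $z$ enters the other equations only through $z(t-\theta)$, which we first treat as an input. We set it equal to $(u(t),H/J,b^*/J)$ on $[0,\theta)$ and to zero afterwards. The other histories are constant, with $x(0)$ given by Lemma 1 and
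$$r=1,\quad s=h=\tau=0,\quad a=a^*,\quad b=0,\quad w_j=1,\quad y=2 .$$
All these data are bounded independently of $T$ and $H$. The solution exists for all times, by Lemma 1 and the bounds of Section IV-B.

On $[0,\theta)$ we have $\kappa=0$. Hence $r$, $s$, $a$, $|w_j|$ and $y$ keep their initial values on $[0,\theta]$, and
$$h(\theta)=H,\qquad c(\theta)=c^* .$$
For $t\ge\theta$ we have $\kappa=1$, $r,s\in[0,1]$, $0<h\le H$, $|b|\le|b^*|$ and $|\tau|\le t$.

Let $[\theta,T']$ be the largest subinterval of $[\theta,T]$ starting at $\theta$ on which $y^2\ge2$ and $h\ge H/2$. On this interval, $\dot s\le1-(H/2)^4s^2$. Since $s(\theta)=0$, it follows that
$$s\le4H^{-2},\qquad |\dot h|\le32/H .$$
Let $H\to\infty$, with $T$ and $c^*$ fixed. By (3e) and (3f), uniformly on $[\theta,T']$,
$$c\to c^*,\qquad \dot c\to0,\qquad |w_j|\to1,\qquad \dot\tau\to1 .$$
Therefore $\sigma\to|Q_\Theta(c^*)|^2$ uniformly on $[2\theta,T']$, whenever this interval is nonempty. For $t\le2\theta$, the factor $1-r(t-\theta)$ in (3g) vanishes.

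For $H$ large enough, the bracket in (3g) is thus at most $1/(5T)$ on $[0,T']$, and
$$y\ge2e^{-1/5}>\tfrac32,\qquad h\ge H-\frac{32T}{H}>\frac H2\qquad\text{on }[\theta,T'].$$
Both constraints defining $T'$ hold strictly, so $T'=T$. Fix such an $H$.

Now approximate the input in $L^1$ by means of continuous histories of $z$ that are bounded by $2$ and satisfy $z(0)=0$. By (C2), one of them yields a solution of (3) with $y\ge1$ on $[0,T]$. Its initial state lies in a ball that does not depend on $T$. As $T$ is arbitrary, the system is not WUGA. ∎

### G. Proof of Corollary 1

Let $\rho:=\theta_1/\theta_2$. In Item 1, the infimum $\gamma_\Theta(R)$ is attained. It vanishes for some $R$ exactly when some $a_1\ne0$ satisfies $a_1\theta_1,a_1\theta_2\in2\pi\mathbb Z$, that is, when $\rho$ is rational.

In Item 2, the choice $b=2\pi n/\theta_2$, $a=1/b$ gives
$$|Q_\Theta(a,b)|\le\frac{4\pi^2}{\theta_2}\,n\operatorname{dist}(n\rho,\mathbb Z).$$
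So $\gamma_\Theta(\theta_2)=0$ if $\rho$ is not badly approximable.

Conversely, suppose that $Q_\Theta(a,b)\to0$ along a sequence with $a$ bounded. Then $|b|$ is eventually bounded away from zero. Write $b\theta_i=2\pi(n_i+\delta_i)$ with $n_i\in\mathbb Z$ and $|\delta_i|\le1/2$. We have $b\delta_i\to0$, so eventually $n_2\ne0$ and $n_2=O(|b|)$. Hence
$$n_2(n_2\rho-n_1)=n_2(\delta_1-\rho\delta_2)\to0,$$
and $\rho$ is not badly approximable. Both items now follow from Proposition 2. ∎

### H. Proof of Theorem 1

*Step 1: encoding $S$.* Start from (1). For $d\in\mathbb N$ and $v\in\mathbb N^p$, let
$$B(d,v):=\{\Theta\in\mathbb R^p:|d\Theta-v|^2<p\}.$$
Each $\Theta\in\mathcal D_p$ belongs to arbitrarily small balls of this form: take $d$ large and $v_i=\lceil d\theta_i\rceil$. Define the infinite set
$$E:=\{(j,\ell,d,v)\in\mathbb N^{p+3}:B(d,v)\subset U_{j,\ell}\}.$$
A point $\Theta\in\mathcal D_p$ lies in $U_{j,\ell}$ if and only if $\Theta\in B(d,v)$ for some $(d,v)$ with $(j,\ell,d,v)\in E$.

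Fix a polynomial $M$ that maps $\mathbb N^{p+3}$ injectively into $2\mathbb N$. One is obtained by iterating the pairing $(n_1,n_2)\mapsto(n_1+n_2)^2+n_1$ and doubling the result. Let $\lambda\in(0,1)$ be the continued fraction $[0;M_1,M_2,\dots]$ whose partial quotients enumerate $M(E)$.

We use two classical facts [9]. The convergents $\beta_i/\alpha_i$ of $\lambda$, in lowest terms, satisfy
$$M_{i+1}<\frac1{\alpha_i|\alpha_i\lambda-\beta_i|}<M_{i+1}+2,\qquad i\ge0 .$$
Moreover, every reduced fraction $\beta/\alpha$ with $|\alpha(\alpha\lambda-\beta)|<1/2$ is a convergent (Legendre's theorem).

The intervals $(n,n+2)$, $n\in2\mathbb N$, are disjoint. Hence $n\in2\mathbb N$ belongs to $M(E)$ if and only if there are coprime integers $\alpha,\beta$ with
$$n^2Y<1<(n+2)^2Y,\qquad Y:=\alpha^2(\alpha\lambda-\beta)^2 .$$

*Step 2: polynomial inequalities.* Consider real unknowns $a,\mu$ and integer unknowns
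$$\nu=(j,\ell,d,v,\alpha,\beta,\alpha',\beta')\in\mathbb Z^{p+7}.$$
With $M=M(j,\ell,d,v)$, impose
$$\begin{gathered}j,\ell,d,v_1,\dots,v_p>0,\qquad j<a,\qquad \ell\mu>1,\qquad |d\Theta-v|^2<p,\\ (\alpha\alpha'-\beta\beta'-1)^2<1,\qquad M^2Y<1<(M+2)^2Y .\end{gathered}\tag{7}$$
These are $p+9$ inequalities $G_i(a,\mu,\nu,\Theta,\lambda)>0$, where the polynomials $G_i$ do not depend on $S$.

By Step 1, (7) is solvable for given $a$, $\mu$ and $\Theta\in\mathcal D_p$ if and only if $\Theta\in U_{j,\ell}$ for some $j<a$ and some $\ell$ with $\ell\mu>1$. The sets $U_{j,\ell}$ decrease with $\ell$, and a bound on $a$ leaves finitely many values of $j$. Therefore
$$\Theta\notin S\iff\text{for some }R,\ \text{(7) has solutions with }|a|\le R\text{ and }|\mu|\text{ arbitrarily small.}\tag{8}$$

*Step 3: choice of $Q$.* For $\eta\in\mathbb R^{p+9}$, let
$$F(a,\mu,\eta,\nu,\Theta,\lambda):=\big(\mu,\ \eta_1^2G_1-1,\ \dots,\ \eta_{p+9}^2G_{p+9}-1\big),$$
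and let $D_0$ be its total degree. Take $k=1$ and $b=(\mu,\eta,\omega)$ with $\omega\in\mathbb R^{p+7}$, so that $m=2p+17$. Define $Q$ by the expression
$$Q_\Theta(c):=\Big(F\big(a,\mu,\eta,\tfrac{\theta_1\omega}{2\pi},\Theta,\lambda\big),\ (1+|c|^2)^{D_0}\big(e^{\mathrm i\omega_i\theta_1}-1\big)_{i\le p+7}\Big).$$
Let $f_\lambda$ be the resulting system (3), with $D$ chosen independently of $\lambda$. It has $8p+80$ variables, is polynomial in $\lambda$, and depends on $S$ only through $\lambda$.

A solution of (7) gives $|Q_\Theta(c)|=|\mu|$ with $\eta_i=G_i^{-1/2}$ and $\omega=2\pi\nu/\theta_1$.

Conversely, suppose that $|Q_\Theta(c)|\le\varepsilon\le1$. Since $|e^{2\pi\mathrm it}-1|\ge4\operatorname{dist}(t,\mathbb Z)$, the vector $\theta_1\omega/(2\pi)$ lies within $\varepsilon(1+|c|^2)^{-D_0}$ of an integer vector $\nu$. Replacing it by $\nu$ changes $F$ by at most $C\varepsilon$, where $C$ depends only on $\Theta$ and $\lambda$. If $(1+C)\varepsilon<1$, then $\eta_i^2G_i(a,\mu,\nu,\Theta,\lambda)>0$ for all $i$. So (7) holds, with the same $a$ and with $|\mu|\le\varepsilon$.

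By (8), $\Theta\notin S$ if and only if $\gamma_\Theta(R)=0$ for some $R$. Proposition 2 concludes the proof. ∎

### I. Proof of Theorem 2

Start from (1) with $p=1$. Cover each $U_{j,\ell}$ by countably many compact sets $K_\alpha$, indexed by $\alpha=(j,\ell,i)$, with open neighborhoods $V_\alpha\subset U_{j,\ell}$. We do this so that, for fixed $(j,\ell)$, each point belongs to finitely many $V_\alpha$. Choose numbers $r_\alpha\ge2$ for which the intervals $I_\alpha:=(r_\alpha-1,e^\ell r_\alpha+1)$ are pairwise disjoint.

Let $\chi_\alpha(x,a,z,u)$ be a smooth function with values in $[0,1]$ and compact support in
$$\{x\in I_\alpha,\ a>j-1,\ z>0,\ u>0,\ \ln(u/z)\in V_\alpha\},$$
which equals $1$ on
$$\{x\in[r_\alpha,e^\ell r_\alpha],\ a=j,\ z\in[e^{-\ell},1],\ u>0,\ \ln(u/z)\in K_\alpha\}.$$
The sum $\chi:=\sum_\alpha\chi_\alpha$ is locally finite, hence smooth, and takes values in $[0,1]$.

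Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\xi=(x,a)\in\mathbb R^2$ and $u(t):=z(t-\theta)$, consider
$$\begin{aligned}\dot x&=-x-(1-\chi)x^3+x^4\varphi(x)\,\varphi(-zu)\,\varphi\big(1-(u+3+2\sin x)^2\big),\\ \dot a&=-\varphi(2-x^2)a,\qquad \dot z=-z .\end{aligned}\tag{9}$$

*GAS and LES.* The only possible finite escape is $x\to+\infty$ at some time $T$. On one of the two sets $\pm\pi/2+2\pi\mathbb N$, we have $|u(T)+3+2\sin x|\ge2$. For $t$ near $T$, the quartic term vanishes on that whole set, so $\dot x<0$ there. Hence $x$ cannot escape.

For $t\ge\theta$ we have $u=e^\theta z$, so the quartic term vanishes identically. Then $|x|$ decays at rate at least $1$, and so does $|a|$ once $|x|\le1$. The linearization of (9) is $\dot X=-X$. Thus (9) is GAS and LES.

*The case $\theta\in S$.* Let $\|X_0\|\le\Delta$, so that $|a(t)|\le\Delta$ for all $t$. For $t\ge\theta$, the term $\chi_\alpha$ can be nonzero only if $j<\Delta+1$ and $\theta\in V_\alpha$. For each $j$, the delay $\theta$ belongs to only finitely many $U_{j,\ell}$, so finitely many indices $\alpha$ qualify.

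Consequently, there is an $R\ge1$, depending only on $\Delta$ and $\theta$, such that $\dot x=-x-x^3$ whenever $t\ge\theta$ and $|x|\ge R$. This gives $|x(\theta+1)|\le R$, and UGA follows from the decay rates above.

*The case $\theta\notin S$.* Fix $j$ with $\theta\in\bigcap_\ell U_{j,\ell}$. Given $\ell$, choose $\alpha=(j,\ell,i)$ with $\theta\in K_\alpha$. On $[0,\theta]$, solve
$$\dot x=x^4-x^3-x,\qquad x(\theta)=e^\ell r_\alpha$$
backward in time. The solution stays above the positive equilibrium, which lies in $(\sqrt2,2)$. Since $1/(x^4-x^3-x)$ is integrable at infinity, $x(0)$ is bounded in terms of $\theta$ alone.

Take $a\equiv j$ and $z(t)=e^{\theta-t}$ for $t\ge0$. Treat $u$ as an input, equal to $-3-2\sin x(t)$ on $[0,\theta)$ and to $e^\theta z(t)$ afterwards. These functions solve (9) on $[0,\theta]$. On $[\theta,\theta+\ell]$, the solution continues as $x(t)=r_\alpha e^{\ell+\theta-t}$, because $\chi=1$ along this curve.

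Approximate $u$ in $L^1$ by means of continuous histories of $z$ that are bounded by $5+e^\theta$ and satisfy $z(0)=e^\theta$. By (C2), we obtain a solution with $x(\theta+\ell)\ge1$ and an initial state bounded independently of $\ell$. So (9) is not UGA. ∎

### J. Proof of Proposition 1

*Item 1.* By [2, Theorem 9], system (2) is BRS if and only if $\dot\xi=f(\xi,v_1,\dots,v_p)$ is forward complete for measurable, locally essentially bounded inputs. This condition does not involve $\Theta$. By [3, Theorem 1], UGAS is equivalent to GAS together with BRS.

*Item 2.* For $n,T\in\mathbb N$, let $C_{n,T}$ be the set of $\Theta\in\mathcal D_p$ such that $|X(t)|\le1/n$ for all $t\ge T$ and all continuous histories on $(-\infty,0]$ bounded by $n$. By (C1), this set is closed in the open set $\mathcal D_p$. Hence $\mathcal S(f)=\bigcap_n\bigcup_TC_{n,T}$ is $F_{\sigma\delta}$.

*Item 3.* Given a solution for the delays $\Theta$, let $\tilde z_i(t):=z_i(t+\theta_i'-\theta_i)$ for $t\ge-\theta_i'$, and extend all histories to the left by constants. Then $\tilde z_i(t-\theta_i')=z_i(t-\theta_i)$, so $(x,\tilde z)$ is a solution for the delays $\Theta'$. Its initial norm is at most $\sqrt{p+1}$ times the original one. UGA for $\Theta'$ therefore gives uniform convergence of $x$ for $\Theta$, and that of $z$ is clear. ∎

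## V. Conclusion

For systems with discrete delays that are GAS for all delays, the possible sets of delays with UGA are exactly the $F_{\sigma\delta}$ sets, even among polynomial systems. The property separated from GAS in [1] can thus be gained or lost under arbitrarily small changes of the delays, while GAS, LES, BRS and UGAS are all unaffected. In particular, UGA at a nominal delay gives no margin on that delay.

We have not tried to minimize the dimension or the degree of the polynomial examples. We do not know which sets occur for polynomial systems with three or four state variables, the sizes of the examples in [2] and [1].

## References

[1] A. Chaillet, F. Wirth, A. Mironchenko and L. Brivadis. For time-invariant delay systems, global asymptotic stability does not imply uniform global attractivity. arXiv:2403.00387, 2024.

[2] J. L. Mancilla-Aguilar and H. Haimovich. Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems. arXiv:2308.07130, 2023.

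[3] I. Karafyllis, P. Pepe, A. Chaillet and Y. Wang. Is global asymptotic stability necessarily uniform for time-invariant time-delay systems? *SIAM J. Control Optim.*, 60(6):3237–3261, 2022.

[4] L. Brivadis, A. Chaillet, A. Mironchenko and F. Wirth. Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions. arXiv:2403.06543, 2024.

[5] J. L. Mancilla-Aguilar, R. García, E. D. Sontag and Y. Wang. On the representation of switched systems with inputs by perturbed control systems. *Nonlinear Anal.*, 60(6):1111–1150, 2005.

[6] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[7] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 33(4):514–520, 1968.

[8] H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.*, 131(2):331–360, 1994.

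[9] A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.
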